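# A Square-Root Law for Nearest Neighbor-based Rendezvous of Speed-Limited Agents

Claude

*Autonomous unpublished manuscript*

*Abstract* - A group of $N$ agents starts in a ball of radius $R$, and each agent moves at speed $v$ towards its single nearest neighbor. Ties are broken by index, and agents that meet continue as one. It is proven that rendezvous takes at most $R\sqrt{N-1}/v$ in every dimension. The bound is attained within a factor of 20 on an open set of planar deployments. A central planner needs time $R/v$, so the worst-case slowdown of nearest neighbor pursuit is of order $\sqrt N$ in all dimensions from two up. For large deployments, the same order holds for every bounded, positive, continuous and non-decreasing speed law, including linear guidance with saturation. The slowdown can be removed without observing more neighbors. With a common clock, coin tosses and a known lower bound on the initial spacing, double integrators that start at rest meet in an expected time that is optimal up to a factor depending only on the dimension. The nearest neighbor is assumed to be observable at any distance.

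Rendezvous time, nearest neighbor protocol, pursuit, saturation, decentralized agents

List of Symbols:

- $N$, $M$: number of agents and dimension of the space
- $X_i$: position of agent $i$
- $R$: radius of the smallest ball containing the initial positions
- $\varepsilon$: radius of the priority zone
- $d_i$: distance from agent $i$ to its nearest active neighbor
- $\delta$: smallest distance between two active agents
- $s(\cdot)$, $v$: speed law and speed limit
- $T_c$: rendezvous time
- $g_i$, $e_i$: length and direction of the $i$-th link of a chain of agents
- $\theta_i$: signed angle from $e_i$ to $e_{i+1}$
- $\tau(r)$: time allowed for a rest-to-rest trip of length $r$

## I. Introduction

Rules that react only to nearby agents have been central to group coordination since the work of Vicsek et al. [1] and Jadbabaie et al. [2]. The sparsest such rule lets each agent follow one neighbor, the closest. In its usual linear form this rule leaves the group in separate clusters; see Ceragioli et al. [3]. Masoud [4] proposed that an agent disregard neighbors inside a small priority zone, on the grounds that agents already in agreement amount to one agent with multiplicity. That work also raised the questions of how long rendezvous takes and what happens when the actuators saturate. Its time estimate contains constants that are not known in advance. In its one-neighbor simulations, the time hardly depends on the size of the zone, and the distance traveled is comparable to the size of the deployment.

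For agents with speed limit $v$ there is a natural benchmark. A planner who knows all positions needs exactly $R/v$. The question considered here is how much longer agents can take when each one sees only its nearest neighbor.

Running times have been studied extensively for protocols that use all neighbors within a range [5-7]. For speed-limited agents, the general guarantees are of order $NR/v$. This is the order for cyclic pursuit [8] and for planar strategies that contract the convex hull [9]. The closest work on a single observed neighbor is by Guerraoui and Maurer [10]. They count synchronous rounds with unrestricted moves, and show that $N-1$ rounds are necessary and sufficient when ties are resolved by a common order. Combining one merger at a time with a packing argument gives a time bound of order $N^{1-1/M}R/v$ in fixed dimension $M\ge2$. This bound approaches $NR/v$ as the dimension grows. It also leaves open whether the true time is far smaller, since many mergers usually proceed at once.

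This paper determines the worst-case order. Section III.2 proves the dimension-free bound $R\sqrt{N-1}/v$, which improves the packing exponent for every $M\ge3$. Section III.3 shows that the order $\sqrt N$ is reached already in the plane, without ties and despite small perturbations. Section III.4 extends both statements to saturating speed laws. Section IV gives a randomized one-neighbor protocol for agents with inertia whose slowdown does not depend on $N$. Section V shows that averaging over more neighbors can be slower than following one.

## II. The rendezvous protocol

Let $N\ge2$ and $\varepsilon\ge0$. All agents are initially *active*. Whenever two active agents are within distance $\varepsilon$, the one with the larger index *docks*: it is carried by the other and is no longer observed. This is repeated until all active agents are more than $\varepsilon$ apart. The rendezvous time $T_c$ is the first time at which one active agent remains. The interval from the start, or from one docking instant, to the next docking instant is called a *phase*.

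A *speed law* is a continuous, non-decreasing function $s:[\varepsilon,\infty)\to(0,\infty)$. An active agent $i$ selects its nearest active neighbor $j$, taking the lowest index in a tie, and moves according to

$$\dot X_i=s(d_i)\,\frac{X_j-X_i}{d_i}. \tag{1}$$

The main case is $s\equiv v$. The guidance of [4] corresponds to $s(r)=ar$, and its saturated form to $s(r)=\min(ar,v)$. These two laws require $\varepsilon>0$.

For $\varepsilon=0$, docking only says that coincident agents ignore each other and travel together, and $T_c$ is the time of exact rendezvous. For $\varepsilon>0$, docking takes the multiplicity interpretation of [4] literally. No claim is made about agents that keep steering separately inside a zone of positive radius.

The tie rule makes at least one closest pair *mutual*, meaning that its members select each other. Indeed, let $i$ be the lowest index occurring in a closest pair. The agent selected by $i$ must then select $i$. The function $\delta$ never exceeds the distance of this pair and equals it at the instant considered, so their derivatives agree whenever both exist. Hence, for almost every time in a phase,

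$$\dot\delta=-2s(\delta). \tag{2}$$

Since (1) is discontinuous, limits of sampled implementations are also admitted. A *motion* is a trajectory that is Lipschitz on each phase and, for almost every time, satisfies (2) and

$$\dot X_i\in s(d_i)\,\operatorname{conv}\Big\{\frac{X_j-X_i}{d_i}:\ j\text{ is a nearest active neighbor of }i\Big\}. \tag{3}$$

Every trajectory that obeys (1) almost everywhere is a motion.

## III. Protocol Analysis

### III.1- Convergence

**Proposition-1:** A motion exists from every deployment. Every motion reaches rendezvous after at most $N-1$ phases. If $\delta=\delta_k$ at the start of phase $k$, that phase lasts

$$\int_\varepsilon^{\delta_k}\frac{dr}{2s(r)}. \tag{4}$$

*Proof:* Formula (4) follows from (2), and every phase removes at least one active agent. It remains to construct one phase.

Hold the velocities (1) for a time $h$, recompute them, and repeat until $\delta\le\varepsilon+2h\,s(2R)$. In each step an agent covers less than half the distance to its target, so all agents stay in the initial ball. The mutual closest pair gives

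$$\delta(t+h)\le\delta(t)-2h\,s(\delta(t)).$$

The resulting polygons therefore have uniformly bounded durations and speeds, and their final values of $\delta$ tend to $\varepsilon$ as $h\to0$. A subsequence converges uniformly.

A uniform limit of Euler polygons of a bounded, upper semicontinuous field with compact convex values solves the corresponding differential inclusion [11]. Thus the limit satisfies (3) while $\delta>\varepsilon$. It also satisfies $\dot\delta\le-2s(\delta)$. The opposite inequality follows from (3), because both members of a closest pair have speed at most $s(\delta)$. ∎

### III.2- Convergence time

A single phase may be long. The next proposition shows that all phases draw on one common budget. It couples (2) with the shrinking of an enclosing ball, a familiar device in rendezvous analysis [5,7].

**Proposition-2:** In every dimension and for every speed law, every motion satisfies

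$$\sum_k(\delta_k^2-\varepsilon^2)\le4R^2. \tag{5}$$

*Proof:* Put the origin at the center of the initial ball, and let $Q=\max|X_i|^2$ over the active agents. Suppose that $i$ attains the maximum and $j$ is a nearest neighbor of $i$. Then

$$2X_i\cdot(X_j-X_i)=|X_j|^2-|X_i|^2-d_i^2\le-d_i^2.$$

By (3), for almost every time,

$$\dot Q\le-d_i\,s(d_i)\le-\delta\,s(\delta)=\frac{d}{dt}\frac{\delta^2}{4}, \tag{6}$$

where the last equality is (2). So $Q$ loses at least $(\delta_k^2-\varepsilon^2)/4$ in phase $k$. Docking does not increase $Q$. Since $Q$ starts at or below $R^2$ and stays non-negative, (5) follows. ∎

**Proposition-3:** In every dimension, every motion satisfies

$$T_c\le(N-1)\int_\varepsilon^{\sqrt{\varepsilon^2+4R^2/(N-1)}}\frac{dr}{2s(r)}. \tag{7}$$

In particular, at constant speed $v$ and for every $\varepsilon\ge0$,

$$T_c\le\frac{R\sqrt{N-1}}{v}. \tag{8}$$

*Proof:* Write the duration (4) as $f(y_k)$ with $y_k=\delta_k^2-\varepsilon^2$. Then $f(0)=0$ and

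$$f'(y)=\frac1{4r\,s(r)},\qquad r=\sqrt{\varepsilon^2+y}.$$

Hence $f$ is increasing and concave. Append zeros so that there are $N-1$ values $y_k$. Jensen's inequality and (5) give $T_c\le(N-1)f\big(4R^2/(N-1)\big)$, which is (7). The interval of integration has length at most $2R/\sqrt{N-1}$, which gives (8). ∎

For linear guidance with docking, (7) becomes

$$T_c\le\frac{N-1}{4a}\ln\Big(1+\frac{4R^2}{(N-1)\varepsilon^2}\Big). \tag{9}$$

This has the logarithmic form sought in [4], with every constant explicit. For the saturated law, $1/s(r)\le1/v+1/(ar)$, so $T_c$ is at most the sum of the bounds (8) and (9).

Bound (8) also holds for a sampled implementation. Let all agents take simultaneous steps of length $\ell\le\varepsilon/2$, each lasting $\ell/v$, and let docking be checked after every step. A step from $X_i$ towards $X_j$ ends at squared norm

$$\Big(1-\frac\ell{d_i}\Big)|X_i|^2+\frac\ell{d_i}|X_j|^2-\ell(d_i-\ell).$$

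Each step therefore lowers $Q$ by at least $\ell(\delta-\ell)$, and it lowers $\delta$ by at least $2\ell$. In a phase of $m$ steps, the values of $\delta$ before the steps, read backwards, exceed $2\ell,4\ell,\dots,2m\ell$. So $Q$ loses at least $(m\ell)^2$ in that phase, and the Cauchy-Schwarz inequality gives (8).

### III.3- The square root is attained

To approach (8), the agents must merge one at a time while all other gaps stay of order $R/\sqrt N$. This is arranged by coiling a chain of pursuers into a spiral. The difficulty is to keep the chain intact. Consecutive gaps differ only by a relative amount of order $1/N$, while bending shortens each gap by much more than that over the whole motion. If two gaps exchange order, an agent turns around. Neighboring turns of the spiral must also stay apart for a number of revolutions of order $\sqrt N$.

Take $M=2$, $v=1$ and $0\le\varepsilon\le0.1$. Suppose the active agents are $1,\dots,n$. In the *chain motion*, agent $i$ pursues $i+1$ for $i<n$, and agent $n$ pursues $n-1$. When this last pair reaches distance $\varepsilon$, agent $n$ is removed and $n$ decreases by one.

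For $i\le n-1$, write $X_{i+1}-X_i=g_ie_i$ with $|e_i|=1$, and put $p_i=X_i\cdot e_i$. For $i\le n-2$, define

$$\omega_i=\frac{\sin\theta_i}{g_i},\qquad W_i=g_i\cos\theta_i-g_{i+1}. \tag{10}$$

Set $\omega_{n-1}=0$ and $\alpha=1/(2\sqrt N)$. The quantity $W_i$ will preserve the order of the gaps, and $p_i$ will keep the turns apart.

**Proposition-4:** Suppose that initially $n=N$ and, for all indices where the quantities are defined,

$$|X_i|<12\sqrt N,\quad 2<g_i<3,\quad p_i>7,\quad |\theta_i|<\frac\pi2,\quad |\omega_i|<\frac\alpha4,\quad W_i>\alpha^2. \tag{11}$$

Then the chain motion is the unique motion of the protocol, and $T_c\ge0.85\,(N-1)$.

*Proof:* The chain motion is estimated first. It is then shown that every prescribed target is the unique nearest neighbor.

*1- Equations.* For $i\le n-2$, the link $g_ie_i$ has derivative $e_{i+1}-e_i$. The last link has derivative $-2e_{n-1}$. Hence each $e_i$ rotates at rate $\omega_i$, and

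$$\dot g_i=-(1-\cos\theta_i),\qquad \dot\theta_i=\omega_{i+1}-\omega_i\quad(i\le n-2),\qquad \dot g_{n-1}=-2. \tag{12}$$

For $i\le n-2$ it follows that

$$g_i\dot\omega_i=\cos\theta_i\,(\omega_{i+1}-\omega_i)+\omega_i(1-\cos\theta_i), \tag{13}$$

$$\frac d{dt}(g_i\cos\theta_i)=1-\cos\theta_i-g_i\,\omega_{i+1}\sin\theta_i. \tag{14}$$

Next, differentiate the identity

$$|X_{i+1}|^2-|X_i|^2=2g_ip_i+g_i^2, \tag{15}$$

using $\frac d{dt}|X_i|^2=2p_i$ for $i<n$. This gives

$$g_i\dot p_i=p_{i+1}-p_i+(p_i+g_i)(1-\cos\theta_i)\qquad(i\le n-2). \tag{16}$$

Since $e_{n-1}$ is constant during a phase, $\dot p_{n-1}=1$.

*2- Estimates.* It is claimed that throughout the chain motion

$$g_i>1.8,\qquad|\theta_i|<\alpha,\qquad W_i>0\qquad(i\le n-2). \tag{17}$$

Note that $\sin\alpha>0.97\alpha$. Initially $|\sin\theta_i|<3\alpha/4$, so (17) holds at the start. Suppose that it first fails at time $t$. Up to that time all links are shorter than 3, so each phase lasts less than $3/2$. Therefore $t<3N/2$ and $\alpha^2t<3/8$.

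By (12), for $i\le n-2$,

$$g_i(t)\ge2-\frac{\alpha^2t}2>2-\frac3{16}>1.8.$$

Let $\Omega=\max_i|\omega_i|$. At an index attaining the maximum, the first term on the right of (13) cannot increase $|\omega_i|$. So $\dot\Omega\le\alpha^2\Omega/3.6$ almost everywhere. Removing an agent does not increase $\Omega$. Consequently

$$|\sin\theta_i(t)|\le3\Omega(t)\le\frac{3\alpha}4e^{0.105}<0.84\alpha<\sin\alpha,$$

and $|\theta_i(t)|<\alpha$.

While $i=n-2$, equations (12) and (14) give $\dot W_i=3-\cos\theta_i>0$. While $i\le n-3$, they give

$$\dot W_i=2-\cos\theta_i-\cos\theta_{i+1}-\frac{g_i}{g_{i+1}}\sin\theta_i\sin\theta_{i+1}. \tag{18}$$

Since $1-\cos x\ge\frac12\sin^2x$, the first three terms sum to at least $|\sin\theta_i\sin\theta_{i+1}|$. Also

$$0\le g_i-g_{i+1}=W_i+g_i(1-\cos\theta_i)\le W_i+1.5\alpha^2.$$

In both cases, therefore,

$$\dot W_i\ge-\frac{\alpha^2}{1.8}\,(W_i+1.5\alpha^2). \tag{19}$$

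Integration gives

$$W_i(t)+1.5\alpha^2\ge2.5\alpha^2e^{-0.21}>2\alpha^2,$$

so $W_i(t)>0$. None of the inequalities (17) fails at time $t$, which proves the claim.

Two further bounds hold throughout. First, $\min_ip_i$ cannot decrease while it is positive, by (16) and $\dot p_{n-1}=1$. Hence $p_i>7$. Second, every agent heads towards another agent, so $\max_i|X_i|$ cannot increase. Hence $|X_i|<12\sqrt N$.

*3- The targets are nearest neighbors.* The inequalities $W_i>0$ imply

$$g_1>g_2>\dots>g_{n-1}. \tag{20}$$

It remains to show that during every phase

$$|X_j-X_i|>g_i\qquad\text{whenever }i+2\le j\le n. \tag{21}$$

Suppose that $(j-i-1)\alpha<\pi/2$. Then each of $e_{i+1},\dots,e_{j-1}$ makes an acute angle with $e_i$. Hence $(X_j-X_i)\cdot e_i>g_i$, which gives (21).

Otherwise $j-i-1\ge\pi\sqrt N$. Sum (15) over the links from $i$ to $j$. All terms are positive, and at least $j-i-1$ of these links are longer than $1.8$. Thus

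$$|X_j|^2-|X_i|^2\ge2\cdot1.8\cdot7\cdot\pi\sqrt N>79\sqrt N.$$

Division by $|X_i|+|X_j|<24\sqrt N$ gives $|X_j|-|X_i|>3>g_i$. So (21) holds in this case too.

By (20) and (21), the unique nearest neighbor of agent $i<n$ is $i+1$, and that of agent $n$ is $n-1$. All distances except the last link exceed $1.8$, so no other pair docks. Inside each phase the field (1) is smooth near the chain motion, which is therefore the only motion.

There are $N-1$ phases. Each starts with a last link longer than $1.8$, and so lasts at least $(1.8-\varepsilon)/2\ge0.85$. ∎

**Proposition-5:** Let $N\ge2$, $\rho>0$, $s\equiv v$ and $0\le\varepsilon\le\rho/(120\sqrt N)$. There is a non-empty open set of planar deployments in a disc of radius $\rho$ from which the motion is unique and

$$T_c\ge\frac{\rho\sqrt{N-1}}{20\,v}\ge\frac{R\sqrt{N-1}}{20\,v}. \tag{22}$$

*Proof:* Choose units in which $v=1$ and $\rho=12\sqrt N$, so that $\varepsilon\le0.1$. Conditions (11) define an open set. On it, Proposition-4 gives (22), because $0.85(N-1)\ge0.6\sqrt{N(N-1)}$ for $N\ge2$.

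To see that the set is not empty, take

$$X_1=(8,\,-9\sqrt N),\qquad g_i=3-\frac iN,\qquad X_{i+1}=X_i+g_ie_i, \tag{23}$$

where $e_i$ is the unit vector with $X_i\cdot e_i=8$ that points counterclockwise around the origin. Then $2<g_i<3$ and $p_i=8$. By (15), the radii increase and

$$|X_N|^2<64+81N+57(N-1)<144N.$$

Put $r=|X_{i+1}|$. At $X_{i+1}$, the vectors $e_i$ and $e_{i+1}$ both point counterclockwise. Their radial components are $(8+g_i)/r$ and $8/r$. Therefore

$$0<\theta_i=\arcsin\frac{8+g_i}r-\arcsin\frac8r\le\frac{g_i}{\sqrt{r^2-(8+g_i)^2}}=\frac{g_i}{\sqrt{|X_i|^2-64}}\le\frac{g_i}{9\sqrt N}.$$

It follows that $\theta_i<1/(3\sqrt N)$ and $\omega_i\le1/(9\sqrt N)<\alpha/4$. Finally,

$$W_i=\frac1N-g_i(1-\cos\theta_i)\ge\frac5{6N}>\alpha^2.\qquad∎$$

### III.4- Saturating speed laws

On large deployments, no bounded speed law of the kind defined in Section II improves the order.

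**Proposition-6:** Fix $N\ge2$, $M\ge2$, $\varepsilon\ge0$ and a bounded speed law $s$ with limit $v$ at infinity. Let $T^*(\rho)$ be the supremum of $T_c$ over all motions that start in a ball of radius $\rho$. Then

$$\frac{\sqrt{N-1}}{20}\le\liminf_{\rho\to\infty}\frac{T^*(\rho)}{\rho/v}\le\limsup_{\rho\to\infty}\frac{T^*(\rho)}{\rho/v}\le\sqrt{N-1}. \tag{24}$$

*Proof:* The upper bound follows from (7), since $\int_\varepsilon^ydr/s(r)$ is asymptotic to $y/v$.

For the lower bound, place the deployment (23) in a plane and enlarge it by the factor $\Lambda=\rho/(12\sqrt N)$. Measure length in units of $\Lambda$ and time in units of $\Lambda/v$. The zone radius becomes $\varepsilon/\Lambda$, and the speed law becomes $s(\Lambda r)/v$. This law lies between $c=s(\varepsilon)/v>0$ and 1. As $\Lambda\to\infty$, it tends to 1 uniformly for $r$ bounded away from zero.

Compare any resulting motion with the chain motion for unit speed and zero zone radius. Suppose inductively that the active positions at the start of a phase converge to those of the chain motion. Fix a small $\eta>0$. Until time $\eta$ before the end of the chain phase, all nearest neighbors are unique and all distances are bounded below. Gronwall's inequality gives uniform convergence up to that time.

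At that time the last link has length $2\eta+o(1)$. By (2), a docking follows within time $(\eta+o(1))/c$, and no agent moves farther than this in the meantime. All other distances were at least $1.8-o(1)$. For small $\eta$, only the last pair can therefore dock.

Letting $\Lambda\to\infty$ and then $\eta\to0$ shows that the duration of the phase and its final positions converge. By induction, the rescaled rendezvous time converges to that of the chain motion. Proposition-5 completes the proof. ∎

## IV. Rendezvous for dynamical agents

The spiral is slow because almost every target runs away as fast as it is pursued. Letting agents wait at random removes this effect. The protocol below adapts the random-mate technique of parallel tree contraction [12]. It is combined with a slowly growing reach, which keeps the many early rounds short.

Assume that $M\ge2$, that the agents start at rest more than $\varepsilon>0$ apart, and that they share a clock. Assume also that an agent can make any rest-to-rest trip of length at most $r$ within a known time $\tau(r)$, where

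$$\sqrt\lambda\,\tau(r)\le\tau(\lambda r)\le\lambda\,\tau(r)\qquad(\lambda\ge1). \tag{25}$$

A single integrator has $\tau(r)=r/v$. For a double integrator with speed limit $v$ and acceleration limit $A$, one may take

$$\tau(r)=\frac rv+2\sqrt{\frac rA}. \tag{26}$$

Round $k=0,1,\dots$ has reach $r_k=\varepsilon(8/7)^{k/M}$ and lasts $\tau(r_k)$. In each round, every active agent acts as follows:

1. It measures the relative position of one nearest active neighbor.
2. It tosses an independent fair coin.
3. If the coin shows heads and the distance is at most $r_k$, it travels to the measured position and stops. Otherwise it waits.

Docking takes place only at the ends of rounds. No velocity of another agent is used, and neither $N$ nor $R$ is known to the agents.

**Proposition-7:** Under these assumptions, all agents reach one point almost surely, and

$$\mathbb E\,T_c\le(60M+128)\,\tau(R). \tag{27}$$

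For the single and double integrators above, this is within a factor $O(M)$ of the minimum rendezvous time under centralized control.

*Proof:* Between rounds every agent occupies one of the initial positions. So only coincident agents dock, and all occupied positions lie in the initial ball.

Let $m_k+1$ be the number of active agents at the start of round $k$, and put $B_k=(4R/r_k)^M$. Suppose that $m_k\ge1$, and call an agent *isolated* if its nearest neighbor is farther than $r_k$. If there is such an agent, then $r_k<2R$. Balls of radius $r_k/2$ around the isolated agents are disjoint, so their number is at most $(1+2R/r_k)^M\le B_k$. In particular, $m_0\le B_0$.

An agent that is not isolated moves while its target waits with probability at least $1/4$. The number of occupied positions falls by at least the number of agents for which this happens. Including the trivial case $m_k=0$, this gives

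$$\mathbb E\,m_{k+1}\le\frac34\,\mathbb E\,m_k+\frac14B_k. \tag{28}$$

Since $B_{k+1}=\frac78B_k$, induction yields $\mathbb E\,m_k\le2B_k$. Round $k$ is therefore needed with probability at most $\min(1,2B_k)$, and

$$\mathbb E\,T_c\le\sum_{r_k\le4R}\tau(r_k)+\sum_{r_k>4R}2B_k\,\tau(r_k). \tag{29}$$

In the first sum, (25) gives $\tau(r_k)\le\tau(4R)\sqrt{r_k/(4R)}$. That sum is at most

$$\frac{\tau(4R)}{1-(7/8)^{1/(2M)}}\le(15M+1)\,\tau(4R).$$

Each term of the second sum is at most $2\tau(4R)(4R/r_k)^{M-1}$. Since $M\ge2$, that sum is at most

$$\frac{2\tau(4R)}{1-\sqrt{7/8}}\le31\,\tau(4R).$$

Using $\tau(4R)\le4\tau(R)$ proves (27).

Under any control, some agent must travel a distance of at least $R$ to the meeting point. A single integrator needs time $R/v$ for this. A double integrator starting at rest needs at least

$$\max\Big(\frac Rv,\sqrt{\frac{2R}A}\Big)\ge\frac{\tau(R)}{1+\sqrt2}.\qquad∎$$

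## V. Examples

Three cases that can be solved in closed form show the roles of the dimension, the tie rule and the number of neighbors. In all three, $\varepsilon=0$.

*Agents on a line.* At constant speed, the two extreme agents move inwards until they meet. Hence $T_c=R/v$, which is optimal. The square-root slowdown thus appears in dimension two, and by (8) it does not grow with further dimensions.

*Cyclic ties.* Place $N\ge3$ agents on a regular polygon, and let each resolve its tie clockwise. This is classical cyclic pursuit, with

$$T_c=\frac R{v\sin(\pi/N)}\ge\frac{NR}{\pi v}.$$

No pair is mutual, so (2) fails. Some condition on ties is therefore necessary for (8).

*More neighbors.* On the same polygon, let each agent's velocity be $v$ times the mean of the unit vectors towards its $L$ nearest neighbors. Take $L$ even, with $2\le L\le N-2$, so that the neighbor sets are unambiguous. The polygon shrinks at radial speed

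$$\frac{2v}L\sum_{j=1}^{L/2}\sin\frac{\pi j}N\le\frac{\pi v(L+2)}{4N}.$$

Therefore

$$T_c\ge\frac{4NR}{\pi(L+2)\,v}. \tag{30}$$

If $L+2\le4\sqrt N/\pi$, this exceeds the time that the one-neighbor protocol needs from any deployment of radius $R$. For this averaging rule, a time bound for one neighbor does not carry over to several.

## VI. Conclusions

With docking and a common tie rule, constant-speed pursuit of the nearest neighbor has a guarantee that can be computed before deployment: rendezvous occurs by time $R\sqrt{N-1}/v$, whatever the dimension or the zone radius. A planar spiral shows that this is the right order for small zones. The same order governs large deployments under every bounded speed law considered here. A common clock and random waiting remove the dependence on $N$, still with one observed neighbor and also for double integrators. The lower bounds concern the worst case. Whether deterministic pursuit from uniformly random positions takes time of order $R/v$, as the simulations in [4] suggest, is not settled here.
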